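# A Sharp Threshold in the Rank for Approximating kth Most Probable Explanations in Positive Binary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kth MPE problem asks for the kth most probable explanation of the evidence in a probabilistic network, with k given in binary. It is known to be $\mathsf{FP}^{\mathsf{PP}}$-complete. We ask how large k must be for the problem to become easy to approximate. We consider networks of arbitrary structure with $n$ binary explanation nodes, in which every explanation has positive probability. From the tables we compute a number $\kappa$: the variance of the log-probability over all explanations, divided by the square of a measure of local interaction strength. If $k\ge 2^n\exp(-\kappa/8)$, an explanation of rank between $(1-\varepsilon)k$ and $k$ can be found in randomised fully polynomial time. The constant $1/8$ is optimal unless $\mathsf{NP}=\mathsf{RP}$. With any larger constant, approximating the rank within a factor $2^{n^{1-\delta}}$ is NP-hard for every fixed $\delta>0$, even for attractive networks, whose most probable explanation is easy to find.

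## 1 Introduction

A decision-support system built on a probabilistic network [1] explains its observations by assigning values to the unobserved variables. The network orders these explanations by probability. Finding the first one is the MPE problem, which is NP-hard [2]. Finding the one at a prescribed position $k$ is the Kth MPE problem. Kwisthout, Bodlaender and van der Gaag [3] proved that it is $\mathsf{FP}^{\mathsf{PP}}$-complete, and closed by asking what happens when $k$ is polynomially bounded. Behind that question lies a more general one: which parts of the list of explanations can be reached efficiently?

The top of the list is well understood. If MPE can be solved under additional evidence, then the first $k$ explanations can be listed in time proportional to $k$ [4]. This applies to networks of bounded treewidth [5] and to attractive networks, where MPE is a minimum cut problem [6]. In general networks it is already intractable to find an explanation of nearly the best rank [7].

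Less is known further down the list. For independent variables, estimating a rank amounts to counting knapsack solutions, which has an approximation scheme [8]. For arbitrary networks with $n$ binary explanation nodes, uniform sampling reaches the ranks $k\ge 2^n/\mathrm{poly}(n)$. Additive approximate counting for polynomial threshold functions [9] has the same limitation.

In this paper, we show that a much larger part of the list can be within reach, without any assumption on the graph, and we determine the worst-case boundary of that part. We assume that the explanation nodes are binary and that every explanation has positive probability. Section 2 defines a parameter $\kappa$, which can be read as an effective number of variables, and a critical rank
$$k^*=2^n\exp(-\kappa/8).$$
For $k\ge k^*$, the kth explanation can be approximated in rank within a factor $1-\varepsilon$ in randomised polynomial time (Theorem 1). For example, take networks of bounded degree, with tables from a fixed finite set and no irrelevant variables. The theorem then covers all $k\ge 2^{(1-\alpha)n}$ for a constant $\alpha>0$, however strong the interactions are.

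If $1/8$ is replaced by any larger constant, then even an approximation within a factor $2^{n^{1-\delta}}$ is NP-hard (Theorem 2). This holds for attractive networks, so the hardness is not inherited from MPE. On that class the problem is easy for small $k$, hard at intermediate ranks, and easy to approximate again from $k^*$ onwards. The threshold is sharp for the class as a whole; individual networks may of course be easy below it.

The algorithm rests on a new inequality (Lemma 2), which bounds the entropy of a tempered posterior in terms of a variance under the uniform distribution. Its proof is inspired by the sequential couplings of Marton [10] and by Lehec's treatment of Gaussian entropy [11]. The sampling tools are classical: Dobrushin's condition [12] and importance sampling across temperatures [13]. Harris and Kolmogorov [14] estimate the number of states at an energy level, provided that the level has substantial probability at some temperature. Lemma 3 supplies a guarantee of this kind.

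The closest threshold results concern a prescribed size instead of a prescribed rank. Davies and Perkins [15] treat independent sets of a given size, and Carlson, Davies, Kolla and Perkins [16] treat the Ising model with a given magnetisation, both on graphs of bounded degree. From these papers we take the ideas of padding with an extremal system and of forcing a bisection by a global constraint. Galanis, Kalavasis and Kandiros [17] used slightly supercritical complete graphs as two-state gadgets. We modify such gadgets so that the two states differ in entropy, which lets the rank act as the global constraint.

Section 2 fixes the notation and states the tools that we use. Sections 3 and 4 treat the ranks above and below the threshold, respectively. Section 5 discusses what remains open.

## 2 Definitions

We introduce the networks and their parameters in Section 2.1, the approximation problem in Section 2.2, and some standard results in Section 2.3.

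### 2.1 Probabilistic Networks

A probabilistic network $\mathcal B$ consists of a directed acyclic graph and, for each node, an explicit table of rational conditional probabilities given its parents. The joint distribution is the product of the tables. The nodes are partitioned into evidence nodes, with observed values $\mathbf e$, and $n$ explanation nodes.

The pair $(\mathcal B,\mathbf e)$ is *positive binary* if each explanation node has two values, written $+1$ and $-1$, and $\Pr(\sigma,\mathbf e)>0$ for every explanation $\sigma\in\{-1,1\}^n$. There is then a unique expansion
$$\ln\Pr(\sigma,\mathbf e)=\sum_{S\subseteq\{1,\dots,n\}}c_S\,\sigma_S,\qquad \sigma_S=\prod_{i\in S}\sigma_i .$$
It is obtained by expanding each table separately. Hence only polynomially many $c_S$ are non-zero, and they can be computed to polynomially many bits in polynomial time. The pair is *attractive* if $c_S\ge0$ for $|S|=2$ and $c_S=0$ for $|S|>2$.

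We define the *variance* $v$ and the *width* $w$ by
$$v=\sum_{S\neq\emptyset}c_S^2,\qquad a_i=\Big(\sum_{S\ni i}c_S^2\Big)^{1/2},\qquad w=\max_i\Big(\sum_{S\ni i}(|S|-1)^2|c_S|+5a_i\Big),$$
and we put
$$\kappa=v/w^2,\qquad k^*=2^n\exp(-\kappa/8).$$
Thus $v$ is the variance of the log-probability of a uniformly chosen explanation. Both $\kappa$ and the order of the explanations are unchanged when all $c_S$ are multiplied by a positive number. We exclude the trivial case $w=0$, in which all explanations are equally probable.

For pairwise interactions, the first term in $w$ is the total strength of the interactions at a node. The second term is of lower order when the node has many comparable interactions and a small bias. As an example, take uniform priors and a $\Delta$-regular graph on the explanation nodes. For each edge, let an evidence node report whether its two ends agree, with one fixed reliability in $(\frac12,1)$. Then
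$$\kappa=\frac{n\Delta}{2(\Delta+5\sqrt\Delta)^2},$$
whatever the reliability and the reports.

### 2.2 The Approximate kth Most Probable Explanation Problem

As in [3], explanations are ordered by decreasing probability, with ties broken lexicographically. The explanation at position $j$ is denoted by $\sigma^{(j)}$ and has *rank* $j$.

APPROXIMATE KTH MPE
**Instance:** A positive binary pair $(\mathcal B,\mathbf e)$; an integer $k$ with $1\le k\le2^n$, in binary; and a rational $\varepsilon\in(0,1)$.
**Output:** An explanation whose rank lies in $[(1-\varepsilon)k,\,k]$.

A randomised algorithm must succeed with probability at least $3/4$. The error can be reduced by returning the median of the outputs of independent runs.

### 2.3 Standard Tools and a Complete Problem

For $x\in[-1,1]$, let
$$I(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x).$$
A $\pm1$ variable with mean $x$ has entropy $\ln2-I(x)$. We have $I'=\operatorname{artanh}$, $I''\ge1$ and $x^2/2\le I(x)=x^2/2+O(x^4)$. If $x$ is a possible average of $L$ signs, then the number of sign vectors with this average lies between
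$$\frac{2^L\exp(-L\,I(x))}{L+1}\quad\text{and}\quad 2^L\exp(-L\,I(x)).\tag{1}$$

Norms $\|\cdot\|_p$ of functions on $\{-1,1\}^n$ refer to the uniform distribution. The Hausdorff–Young inequality states that
$$\Big\|\sum_S d_S\sigma_S\Big\|_4\le\Big(\sum_S|d_S|^{4/3}\Big)^{3/4}.$$

We use path coupling in the following form [18, Chapters 13 and 14]. Consider a reversible Markov chain on $\{-1,1\}^n$ with stationary distribution $\mu$. Suppose that, from any two states at Hamming distance one, a step can be coupled so that the expected distance is at most $1-g$. Then the total variation distance from $\mu$ after $t$ steps is at most $n(1-g)^t$. Moreover, the spectral gap is at least $g$. Hence, for every set $A$, a stationary step leads from $A$ to its complement with probability at least $g\,\mu(A)(1-\mu(A))$.

Our reduction starts from the following NP-complete problem [19].

MINIMUM BISECTION
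**Instance:** A graph with an even number $\nu$ of vertices and edge set $E$; and an integer $t$ with $0\le t\le|E|$.
**Question:** Is there a set $S$ of $\nu/2$ vertices with $\operatorname{cut}(S)\le t$, where $\operatorname{cut}(S)$ is the number of edges leaving $S$?

## 3 Complexity of Kth MPE above the Threshold

We construct a distribution that is easy to sample and gives the explanation of rank $j$ a probability of about $1/j$, up to a polynomial factor, for all $j\ge k^*$. Importance sampling then locates the required rank.

Throughout this section, we divide all coefficients by $w$. Thus $w=1$ and $v=\kappa$. Let
$$H(\sigma)=\sum_{S\ne\emptyset}c_S\sigma_S,\qquad Z(\beta)=\sum_\sigma \exp(\beta H(\sigma)),\qquad \mu_\beta(\sigma)=\frac{\exp(\beta H(\sigma))}{Z(\beta)} .$$
The *local field* at node $i$ is $h_i=\sum_{S\ni i}c_S\sigma_{S\setminus\{i\}}$. Under $\mu_\beta$, the mean of $\sigma_i$ given all other variables is $\tanh(\beta h_i)$. Put $J_{ij}=\sum_{S\supseteq\{i,j\}}|c_S|$ for $i\ne j$, put $J_{ii}=0$, and let
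$$D_i=\sum_jJ_{ij},\qquad \rho_i=\sum_jJ_{ij}^2,\qquad \gamma_i=\Big(\sum_{S\ni i}\frac{c_S^2}{|S|}\Big)^{1/2},$$
$$s_i=5a_i+\sum_{S\ni i}(|S|-1)(|S|-2)|c_S| .$$
Note that $\sum_i\gamma_i^2=\kappa$, and that changing $\sigma_j$ changes $h_i$ by at most $2J_{ij}$. Since $\sum_{S\ni i}|c_S|\le w=1$, we also have $|h_i|\le1$ and $|H|\le n$.

**Lemma 1.** *For every $i$:*

*(a) $D_i+s_i\le1$ and $\rho_i\le s_i^2\le s_i$;*

*(b) $1-D_i\ge 1/(2\sqrt n)$;*

*(c) $\|h_i-\tanh h_i\|_2\le s_i\gamma_i/4$.*

*Proof.* We have $D_i=\sum_{S\ni i}(|S|-1)|c_S|$, so $D_i+s_i\le w=1$. By the triangle inequality,
$$\sqrt{\rho_i}\le a_i+\sum_{S\ni i,\ |S|\ge3}\sqrt{|S|-1}\,|c_S|\le s_i .$$
This proves (a). Part (b) follows from $D_i\le\sqrt{n\rho_i}\le\sqrt n\,(1-D_i)$.

For (c), write $h_i=h'+h''$, where $h'$ collects the terms with $|S|\le2$. Split $\gamma_i^2=\gamma'^2+\gamma''^2$ in the same way. With $b=c_{\{i\}}$ and $r=\sum_{j\ne i}c_{\{i,j\}}^2$, we have
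$$\|h'\|_4^4\le b^4+6b^2r+3r^2\le6(b^2+r)(b^2+r/2)\le6a_i^2\gamma'^2 .$$
Let $z=\sum\sqrt{|S|}\,|c_S|$, where the sum is over the sets $S\ni i$ with $|S|\ge3$. The Hausdorff–Young and Hölder inequalities, over the same sets, give
$$\|h''\|_4^2\le\Big(\sum\big(\sqrt{|S|}\,|c_S|\big)^{2/3}\big(c_S^2/|S|\big)^{1/3}\Big)^{3/2}\le z\gamma''.$$
Applying the Cauchy–Schwarz inequality twice, we obtain
$$\|h_i\|_4^2\le\Big(\sqrt{\sqrt6\,a_i\gamma'}+\sqrt{z\gamma''}\Big)^2\le\Big(2\sqrt6\,a_i+\frac{2z}{\sqrt3}\Big)\Big(\frac{\gamma'}2+\frac{\sqrt3\,\gamma''}2\Big)\le s_i\gamma_i .$$
The last step uses $2\sqrt6<5$, and $2\sqrt{d/3}\le(d-1)(d-2)$ for $d\ge3$.

Finally, the inequality $y\coth y\le1+y^2/3$ implies $0\le y-\tanh y\le y^3/(3+y^2)\le y^2/4$ for $0\le y\le1$. Hence $\|h_i-\tanh h_i\|_2\le\|h_i\|_4^2/4$. □

The next lemma is the source of the constant $1/8$. Informally, a local field either biases its variable or is cancelled by the biases of other variables. Both cost entropy, and the cost is least when half of the field is cancelled.

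**Lemma 2.** *The Shannon entropy of $\mu_1$, in nats, is at most $n\ln2-\kappa/8=\ln k^*$.*

*Proof.* Let $X$ have distribution $\mu_1$. We first fix an order of the variables, and write it as $1,\dots,n$. Let
$$m_j=\mathbb E[X_j\mid X_1,\dots,X_{j-1}],\qquad b_j=(\mathbb E\,m_j^2)^{1/2}.$$
By the chain rule for entropy,
$$n\ln2-\operatorname{Ent}(\mu_1)=\sum_j\mathbb E\,I(m_j)\ge\frac12\sum_jb_j^2 .\tag{2}$$

We now pass from the uniform distribution to $\mu_1$ one variable at a time. Let $U$ be uniform and independent of $X$, and let $X^j=(X_1,\dots,X_j,U_{j+1},\dots,U_n)$. Fix $i$, put $\tau=\tanh h_i$, and define
$$G_j=\mathbb E\big[\tau(X^j)\mid X^j_1,\dots,X^j_{i-1}\big],\qquad \alpha_j=(\mathbb E\,G_j^2)^{1/2},\qquad d_j=J_{ij}b_j .$$
Since $\tau(X)$ is the mean of $X_i$ given all other variables, we have $G_n=m_i$ and $\alpha_n=b_i$. We claim that
$$\alpha_{j-1}\le d_j+\sqrt{\alpha_j^2+d_j^2}\qquad(1\le j\le n).\tag{3}$$

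Suppose that $j<i$. Then $G_{j-1}$ and $G_j$ are the values at $X^{j-1}$ and $X^j$ of a single function, the uniform average of $\tau$ over the coordinates $i,\dots,n$. Write this function as $g_0+\sigma_jg_1$, where $g_0$ and $g_1$ do not depend on $\sigma_j$. Then $|g_1|\le J_{ij}$. Evaluating $g_0$ and $g_1$ at the coordinates common to $X^{j-1}$ and $X^j$, we find
$$\alpha_{j-1}^2=\mathbb E[g_0^2+g_1^2],\qquad \alpha_j^2=\alpha_{j-1}^2+2\,\mathbb E[m_jg_0g_1]\ge\alpha_{j-1}^2-2d_j\alpha_{j-1}.$$
Completing the square gives (3).

Suppose that $j\ge i$. Write $\tau=\tau_0+\sigma_j\tau_1$ in the same way, so that $|\tau_1|\le J_{ij}$. Then
$$G_j-G_{j-1}=\mathbb E[m_j\tau_1\mid X_1,\dots,X_{i-1}].$$
Hence $\alpha_{j-1}\le\alpha_j+d_j$, which again gives (3).

For non-negative numbers we have $\sqrt{(x+y)^2+d^2}\le x+\sqrt{y^2+d^2}$. Backward induction on (3) therefore yields
$$\alpha_0\le\sum_jJ_{ij}b_j+\Big(b_i^2+\sum_jJ_{ij}^2b_j^2\Big)^{1/2}.\tag{4}$$

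Next, let the order be uniformly random, and let $\bar b_j$ be the root mean square of $b_j$ over all orders. For a function $f$, let $N_i(f)$ be the root mean square, over all orders, of the $L^2$ norm of the uniform conditional expectation of $f$ given the variables preceding $i$. This is a seminorm, and $N_i(f)\le\|f\|_2$.

The term of $h_i$ belonging to $S$ survives this conditioning exactly when $i$ comes last in $S$, which has probability $1/|S|$. Hence $N_i(h_i)=\gamma_i$, and Lemma 1(c) gives $N_i(\tanh h_i)\ge(1-s_i/4)\gamma_i$. The root mean square of $\alpha_0$ is $N_i(\tanh h_i)$. From (4) and Minkowski's inequality, we thus obtain
$$\Big(1-\frac{s_i}4\Big)\gamma_i\le\sum_jJ_{ij}\bar b_j+\Big(\bar b_i^2+\sum_jJ_{ij}^2\bar b_j^2\Big)^{1/2}.$$
Multiply by $\gamma_i$, apply $\gamma_i y\le\gamma_i^2/4+y^2$ to each $\bar b_j$ and to the square root, and sum over $i$. By the symmetry of $J$ and Lemma 1(a),
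$$\sum_i\Big(1-\frac{s_i}4\Big)\gamma_i^2\le\sum_i\frac{1+D_i}4\gamma_i^2+\sum_i(1+D_i+\rho_i)\bar b_i^2\le\sum_i\frac{2-s_i}4\gamma_i^2+2\sum_i\bar b_i^2 .$$
It follows that $\sum_i\bar b_i^2\ge\kappa/4$. Averaging (2) over all orders completes the proof. □

We sample from $\mu_\beta$, for $0\le\beta\le1$, with the Gibbs sampler. In each step it picks a variable uniformly and redraws it given the others. Consider two states that differ only at $j$, and update the same variable $i$ in both. If $i=j$, the states can be made equal. Otherwise an optimal coupling creates a new disagreement with probability at most $J_{ij}$. The expected distance is therefore at most $1-(1-D_j)/n$. By Lemma 1(b), path coupling applies with
$$g=\frac1{2n^{3/2}} .$$

Our proposal distribution is the mixture
$$q=\frac1{n+1}\sum_{l=0}^n\mu_{l/n}.$$
Note that $q(\sigma^{(j)})$ is non-increasing in $j$, and hence at most $1/j$. We now prove a corresponding lower bound.

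**Lemma 3.** *For every rank $j$,*
$$q(\sigma^{(j)})\ge\frac1{1000\,n^{7/2}\max\{j,k^*\}} .$$

*Proof.* Let $T=H(\sigma^{(j)})$, $A=\{\sigma:H(\sigma)>T\}$ and $p=1/(2n)$. Note that $|A|<j$. We distinguish three cases.

If $\mu_0(A)\ge p$, then $j>p2^n$, and so $\mu_0(\sigma^{(j)})>p/j$.

If $\mu_1(A)\le p$, then $|H|\le n$ gives $\mathbb E_{\mu_1}H\le T+2np=T+1$. By Lemma 2,
$$\ln\mu_1(\sigma^{(j)})\ge\mathbb E_{\mu_1}H-\ln Z(1)-1=-\operatorname{Ent}(\mu_1)-1\ge-\ln k^*-1 .$$

Otherwise, continuity gives a $\beta\in(0,1)$ with $\mu_\beta(A)=p$. A stationary step of the Gibbs sampler then leaves $A$ with probability at least $gp/2$. A step changes $H$ by at most $2$, so it can leave $A$ only from a state with $T<H\le T+2$. There are fewer than $j$ such states, each of probability at most $e^2\mu_\beta(\sigma^{(j)})$. Hence $\mu_\beta(\sigma^{(j)})\ge gp/(2e^2j)$.

In all cases, some $\beta\in[0,1]$ has
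$$\mu_\beta(\sigma^{(j)})\ge\frac1{8e^2n^{5/2}\max\{j,k^*\}}.$$
Rounding $\beta$ to a multiple of $1/n$ loses a factor of at most $e^2$, since $|H|\le n$. Taking the mixture loses a factor $n+1\le2n$. The lemma follows from $16e^4<1000$. □

**Theorem 1.** APPROXIMATE KTH MPE *has a randomised algorithm whose running time is $\max\{1,k^*/k\}$ times a polynomial in the input size and $1/\varepsilon$. In particular, the time is fully polynomial on all positive binary instances with $k\ge2^n\exp(-\kappa/8)$.*

*Proof.* We first estimate all $Z(l/n)$. We have $Z(0)=2^n$, and $Z((l+1)/n)/Z(l/n)$ is the mean under $\mu_{l/n}$ of $\exp(H/n)\in[1/e,e]$. Polynomially many samples give all $n$ ratios within factors $1\pm\varepsilon/(100n)$, with probability at least $0.95$. We can then evaluate $1/q(\sigma)$ within a factor $1\pm\varepsilon/8$ for every $\sigma$.

Next, draw $M$ independent samples from $q$, where
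$$M=\Theta\big(n^{7/2}\varepsilon^{-2}\max\{1,k^*/k\}\big)$$
with a sufficiently large constant. Give each sample $\sigma$ the weight $1/(Mq(\sigma))$, as estimated above. Sort the samples by rank; this requires only exact comparisons of the rational numbers $\Pr(\sigma,\mathbf e)$ and the rule for ties. Return the first sample at which the accumulated weight reaches $(1-\varepsilon/2)k$, or an arbitrary explanation if there is none.

Let $W_j$ be the total exact weight of the samples of rank at most $j$, with $W_0=0$. Then $\mathbb E\,W_j=j$. For $j\le k$,
$$\operatorname{Var}W_j\le\frac1M\sum_{l\le j}\frac1{q(\sigma^{(l)})}\le\frac k{M\,q(\sigma^{(k)})}.\tag{5}$$
Put $j_0=\lceil(1-\varepsilon)k\rceil-1$. By Lemma 3 and Chebyshev's inequality, with probability at least $0.9$ we have $|W_j-j|\le\varepsilon k/8$ for both $j=j_0$ and $j=k$. With the estimated weights, both errors remain below $\varepsilon k/2$. The accumulated weight is then below $(1-\varepsilon/2)k$ at rank $j_0$ and above it at rank $k$. The output therefore has a rank in $(j_0,k]$, as required.

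It remains to account for finite precision. Each $c_S$ has the form $2^{-d}\ln r$, where $2^d$ is at most the input size and $r$ is a rational of polynomial bit length. The width before normalisation is therefore at least $2^{-\mathrm{poly}}$, and all real quantities can be computed to polynomially many bits. Since $\log M$ is polynomial, polynomial precision and polynomially many Gibbs steps per sample keep the total variation error of all samples together below $0.05$. The success probability is at least $0.8$. □

The same estimator counts explanations. If at least $k^*$ explanations satisfy $\Pr(\sigma,\mathbf e)\ge\vartheta$ for a given rational $\vartheta$, then (5) shows that their number can be estimated within a factor $1\pm\varepsilon$ in randomised fully polynomial time.

We next record a common situation in which $k^*$ is exponentially smaller than $2^n$.

**Proposition 1.** *Fix a degree bound and a finite set of tables. Consider the positive binary pairs that respect this bound, use only these tables, and have a posterior that depends on every explanation node. There is an $\alpha>0$ such that* APPROXIMATE KTH MPE *is solvable on these pairs in randomised fully polynomial time for all $k\ge2^{(1-\alpha)n}$.*

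*Proof.* Each node occurs in boundedly many tables. The coefficients $c_S$ with $S\ne\emptyset$, before normalisation, thus come from a fixed finite set, and $w=O(1)$. Every explanation node lies in a set $S$ of bounded size with $c_S\ne0$, so $v=\Omega(n)$. Hence $\kappa=\Omega(n)$, and Theorem 1 applies. □

The approximation in Theorem 1 cannot be dispensed with, even at ranks where its running time is polynomial for every network.

**Proposition 2.** *Finding the explanation of rank exactly $k$ is $\#\mathsf P$-hard under Turing reductions, even for positive binary networks without arcs and $k>2^{n-1}$.*

*Proof.* Given positive integers $u_i$ with sum $u$, create independent nodes with odds $1+u_i/(2u^2)$. Over a subset with sum $s$, the product of the odds lies between $1+s/(2u^2)$ and $1+(s+\frac12)/(2u^2)$. Subsets with larger sums therefore come first. Binary search on $k$ now counts the subsets whose sum reaches a given bound, which is the $\#\mathsf P$-hard knapsack counting problem. All the products are below $3$, so adding one node with odds $3$ repeats the original list in the second half of the new one. □

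## 4 Complexity of Kth MPE below the Threshold

We now fix $c>1/8$ and $\delta\in(0,1)$, and reduce MINIMUM BISECTION to approximating a rank $k\ge2^n\exp(-c\kappa)$ in an attractive network.

The explanation nodes are divided into $B$ blocks of $L$ nodes each. The log-probability of an explanation will be determined by a quadratic function of the vector $x\in[-1,1]^B$ of its block averages. We call $R(x)=\sum_uI(x_u)$ the *rate* of $x$. By (1), about $2^n\exp(-LR(x))$ explanations have averages $x$. Prescribing a rank thus places a budget on the rate.

For a fixed $\beta>1$, the *potential* of a function $F$ of some block averages is $\beta F-R$. We use two kinds of gadget, each with two blocks. Reservoirs bring the rank close to $k^*$, and switches encode the vertices of the graph.

A *reservoir* has averages $y,y'$ and function
$$F_{\rm res}(y,y')=\theta(y-y')+\beta^{-2}yy',$$
where $\theta>0$. Its potential is strongly concave, because $I''\ge1>1/\beta$. By symmetry, its unique maximiser has the form $(y_0,-y_0)$, where $\operatorname{artanh}y_0=\beta\theta-y_0/\beta$. Hence
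$$0<y_0\le\frac{\beta^2\theta}{1+\beta}.$$
Since $I(y)=y^2/2+O(y^4)$ and $c>1/8$, we can fix a rational $\beta>1$ close to $1$, and then a small rational $\theta>0$, such that
$$(1+6\theta)^2\,\frac{I(y_0)}{\theta^2}<c .\tag{6}$$

A *switch* has averages $p,z$ and function
$$F_{\rm sw}(p,z)=\tfrac12p^2+\lambda pz+\theta z+fp .$$
We tune it to have two optimal states of different rates.

**Lemma 4.** *There are a rational $\lambda\in(0,\theta]$ and a real $f$ with $|f|\le\theta$ such that the potential of $F_{\rm sw}$ has exactly two maximisers $(p_+,z_+)$ and $(p_-,z_-)$. Both are interior and have negative definite Hessian, and*
$$p_+>p_-,\qquad I(p_+)+I(z_+)>I(p_-)+I(z_-).$$
*The numbers $f,p_\pm,z_\pm$ can be computed in time polynomial in the required number of bits.*

*Proof.* For $\lambda=f=0$, the potential separates. Its maximisers are $(\pm p_0,z_0)$, where $z_0=\tanh(\beta\theta)$ and $p_0$ is the positive solution of $\operatorname{artanh}p_0=\beta p_0$. Strict convexity of $\operatorname{artanh}$ on $(0,1)$ gives $I''(p_0)>\beta$, so both Hessians are negative definite.

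By the implicit function theorem, these points persist for small $(\lambda,f)$ as non-degenerate local maxima that depend smoothly on the parameters. By compactness, every global maximiser is one of them. At $\lambda=f=0$, the difference of their potentials has partial derivatives $2\beta p_0z_0$ in $\lambda$ and $2\beta p_0\ne0$ in $f$. The two potentials are therefore equal along a curve
$$f=-z_0\lambda+O(\lambda^2).$$

The stationarity equations are
$$\operatorname{artanh}p=\beta(p+\lambda z+f),\qquad \operatorname{artanh}z=\beta(\theta+\lambda p).$$
Along the curve we have $\lambda z_\pm+f=O(\lambda^2)$. The first equation thus gives $p_\pm=\pm p_0+O(\lambda^2)$, and so $I(p_+)-I(p_-)=O(\lambda^2)$. The second gives
$$I(z_+)-I(z_-)=2\beta^2\theta(1-z_0^2)p_0\,\lambda+O(\lambda^2).$$
Every sufficiently small positive rational $\lambda$ therefore has the stated properties.

Finally, $(f,p_\pm,z_\pm)$ is a non-singular solution of a fixed system of five equations: four for stationarity and one for equal potentials. Newton's method, from a fixed nearby rational point, computes it in polynomial time. □

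From now on $\beta,\theta,\lambda,f$ are fixed, and asymptotic notation refers to $\nu\to\infty$. Small instances can be solved directly.

Given an instance of MINIMUM BISECTION, we take one switch $(p_u,z_u)$ for each vertex $u$, together with $\nu^2$ reservoirs. Thus $B=2\nu+2\nu^2$. Let $F_0$ be the sum of the functions of all gadgets, and let $\Psi=\beta F_0-R$. Put
$$\bar p=\frac{p_++p_-}2,\qquad \omega=\Big(\frac{p_+-p_-}2\Big)^2,\qquad \eta=\nu^{-8},$$
and define
$$F(x)=F_0(x)+\eta\sum_{\{u,u'\}\in E}(p_u-\bar p)(p_{u'}-\bar p).$$

The maximisers of $\Psi$ are the points $x^S$, one for each vertex set $S$. In $x^S$, the switches of $S$ are in state $+$, the other switches are in state $-$, and all reservoirs are at $(y_0,-y_0)$. Since the maxima of the gadgets are non-degenerate, there is a constant $\zeta>0$ such that
$$\max\Psi-\Psi(x)\ge\zeta\,\min_S|x-x^S|^2\tag{7}$$
for all $x$, where $|\cdot|$ is the Euclidean norm.

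All $x^S$ with $|S|=\nu/2$ have the same rate $R^*$ and the same value $F^*$ of $F_0$. For these sets,
$$F(x^S)=F^*+\eta\omega\big(|E|-2\operatorname{cut}(S)\big).$$
For all other sets, Lemma 4 shows that $|R(x^S)-R^*|$ is at least a positive constant. We let
$$T=F^*+\eta\omega(|E|-2t-1).$$

**Lemma 5.** *If the graph has a bisection with at most $t$ cut edges, then some $x^S$ has $R(x^S)=R^*$ and $F(x^S)\ge T+\eta\omega$. Otherwise, for large $\nu$, every $x$ with $R(x)\le R^*+3\eta^2$ has $F(x)\le T-\eta\omega/2$.*

*Proof.* The first statement is immediate. For the second, suppose that $R(x)\le R^*+3\eta^2$ and $F(x)>T-\eta\omega/2$. Then $F_0(x)\ge F^*-O(\eta\nu^2)$. Consider the identity
$$\beta\big(F^*-F_0(x)\big)=\big(\max\Psi-\Psi(x)\big)+\big(R^*-R(x)\big).$$
The first term on the right is non-negative, and the second is at least $-3\eta^2$. Both are therefore $O(\eta\nu^2)$ in absolute value, and $F_0(x)\le F^*+3\eta^2$.

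By (7), some $S$ satisfies $|x-x^S|=O(\nu\sqrt\eta)=O(\nu^{-3})$. The function $I$ is Lipschitz near the coordinates of $x^S$, so
$$|R(x)-R(x^S)|=O(\sqrt B\,\nu^{-3})=o(1).$$
Hence $R(x^S)=R^*+o(1)$, which forces $|S|=\nu/2$. By assumption, $\operatorname{cut}(S)\ge t+1$.

The sum over the edges in the definition of $F$ differs between $x$ and $x^S$ by $O(\nu^2\cdot\nu^{-3})=o(1)$. Therefore
$$F(x)\le F^*+3\eta^2+\eta\omega(|E|-2t-2)+o(\eta)=T-\eta\omega+o(\eta),$$
a contradiction. □

To obtain a network, let $L=\nu^{\lceil20/\delta\rceil}$ and $n=BL$. Round $f$ and $\bar p$ to multiples of $\nu^{-20}$. This turns $F$ into a function $\tilde F$ with rational coefficients and $\max|F-\tilde F|=o(\eta)$. Writing $x(\sigma)$ for the block averages of $\sigma$, expand
$$L\tilde F(x(\sigma))=\sum_{|S|\le2}d_S\sigma_S .$$
All $d_S$ with $|S|=2$ are non-negative. The $d_S$ with $S\ne\emptyset$ are bounded and have a common denominator $Q$ that is polynomial in $\nu$.

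The network has $n$ explanation nodes without parents and with uniform priors. For each non-empty $S$ with $d_S\ne0$, we add an evidence node with parents $S$. It is observed to be *true* and has
$$\Pr(\textit{true}\mid\sigma)=2^{\,Q(d_S\sigma_S-|d_S|)-1}.$$
These numbers lie in $(0,\frac12]$ and are rationals of polynomial bit length. We have $\Pr(\sigma,\mathbf e)\propto2^{QL\tilde F(x(\sigma))}$. The resulting pair is thus positive binary and attractive, and its explanations are ordered by decreasing $\tilde F$.

**Theorem 2.** *Let $c>1/8$ and $\delta\in(0,1)$ be fixed. Given an attractive positive binary pair and an integer $k$ with $2^n\exp(-c\kappa)\le k\le2^n$, it is NP-hard to find an explanation whose rank lies in $[k/\Gamma,\,k\Gamma]$, where $\Gamma=2^{n^{1-\delta}}$. No randomised polynomial-time algorithm does so unless $\mathsf{NP}=\mathsf{RP}$.*

*Proof.* We use the network constructed above. By computing $R^*$ to sufficient precision, we find a power of two $k$ with
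$$2^n\exp\big(-L(R^*+2\eta^2)\big)\le k\le2^n\exp\big(-L(R^*+\eta^2)\big).\tag{8}$$
Such an integer exists for large $\nu$, because $L\eta^2\to\infty$ and $R^*/B$ is bounded away from $\ln2$.

We first verify the condition on $k$. Since $\kappa$ is invariant under scaling, we may compute it from the $d_S$. The linear terms of the reservoirs give $v\ge2\nu^2L\theta^2$. At any node, the pair coefficients sum to at most $1+\lambda+\eta\nu$, and their squares sum to $O(1/L)$. The linear coefficient is at most $\theta+o(1)$ in absolute value. Hence $w\le1+6\theta+o(1)$. Since $R^*=2\nu^2I(y_0)+O(\nu)$, we find from (8) and (6) that
$$\frac{\ln(2^n/k)}\kappa\le(1+6\theta)^2\,\frac{I(y_0)}{\theta^2}+o(1)<c .$$

Now let $\sigma$ be any explanation with rank in $[k/\Gamma,k\Gamma]$. Our choice of $L$ ensures that
$$\ln\Gamma+B\ln(L+1)=o(L\eta^2).\tag{9}$$

Suppose that the graph has a bisection with at most $t$ cut edges. Round the point $x^S$ of Lemma 5 to a vector $x'$ of possible block averages. This changes $R$ and $F$ by $O(B/L)=o(\eta^2)$. By (1), (8) and (9), the number of explanations with averages $x'$ is at least
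$$2^n\exp(-LR(x'))\,(L+1)^{-B}\ge k\Gamma .$$
These explanations are equally probable, so $\sigma$ is at least as probable as they are. Hence
$$\tilde F(x(\sigma))\ge T+\eta\omega-o(\eta).$$

Suppose instead that there is no such bisection. By Lemma 5, every vector $x$ with $\tilde F(x)>T-\eta\omega/4$ has rate above $R^*+3\eta^2$. There are at most $(L+1)^B$ vectors of block averages. By (1), (8) and (9), the number of explanations with $\tilde F>T-\eta\omega/4$ is therefore at most
$$(L+1)^B\,2^n\exp\big(-L(R^*+3\eta^2)\big)<k/\Gamma .$$
These explanations come first in the list, so $\sigma$ is not among them. Hence
$$\tilde F(x(\sigma))\le T-\eta\omega/4 .$$

We can compute $T$ within $\eta\omega/10$ in polynomial time. Comparing $\tilde F(x(\sigma))$ with this approximation decides MINIMUM BISECTION. A randomised algorithm would give $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$. □

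The hardness result does not depend on the lower-order term in our definition of width. Since $\theta$ can be taken arbitrarily small, the proof applies with any non-negative constant in place of $5$. It also applies with the customary width $\max_i\sum_{S\ni i}|c_S|$ of a pairwise model.

## 5 Conclusion

For positive binary networks, we determined how far the approximable part of the list of explanations extends in terms of $\kappa$. Assuming $\mathsf{NP}\ne\mathsf{RP}$, approximating the ranks $k\ge2^n\exp(-c\kappa)$ is feasible in randomised polynomial time exactly when $c\le1/8$. At this point the attainable accuracy drops from a factor $1-\varepsilon$ to worse than $2^{n^{1-\delta}}$. The threshold is the same for attractive networks, although their first polynomially many explanations can be listed exactly.

Our results do not cover variables with more than two values, zero probabilities, or the intermediate nodes of the Kth Partial MAP problem. The hard instances also have unbounded degree, so the optimal constant for a fixed degree bound may be larger than $1/8$. Finding the thresholds in these settings remains open.
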